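# CONSTANT CURVATURE FORCES A SHARP MINIMUM POLICY SENSITIVITY IN BEHAVIORAL CLONING

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of behavioral cloning finds that, at zero policy sensitivity, positive curvature produces a bounded error floor and negative curvature produces exponential growth. We determine how small the sensitivity of a globally defined policy can be, and which regimes then remain. On spheres, real projective spaces and hyperbolic spaces of curvature $\pm k^2$, a policy that takes a step of length $v$ at even one state has sensitivity at least $vk/C$. The optimal constants $C$ are $1+\pi/2$, $\pi/2$ and $\sqrt3+\log(2+\sqrt3)$, respectively. For constant-speed policies the bound is $vk$. Both hyperbolic bounds hold on every complete manifold with sectional curvature at most $-k^2$. As a consequence, every policy on $\mathrm{SO}(3)$ within the previously proposed sensitivity margin misses the expert's action by at least 47% of its length. For constant-speed policies on the model spaces, with $vk<\pi/2$ in positive curvature, we find all attainable error-propagation factors at every sensitivity. At the minimum sensitivity, with a direction-averaged expert and small noise, a horizon-independent $O(\varepsilon^2)$ squared-error floor is attainable only under *negative* curvature.

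## 1 Introduction

A policy trained by behavioral cloning (BC) is deployed on states produced by its own earlier mistakes (Ross & Bagnell, 2010). On a curved state space, two effects decide whether those mistakes grow. Nearby geodesics converge or diverge, and the policy acts differently at nearby states. The second effect is measured by the policy's sensitivity $L$, its Lipschitz constant with respect to parallel transport.

Anonymous (2027) isolates the first effect with an oracle that transports the expert's action to the learner. In this "$L=0$" model, the leading-order squared error is bounded, linear or exponential in the horizon according to whether curvature is positive, zero or negative. That work also proposes a nominal margin $L_{\mathrm{crit}}$ below which a policy should retain positive-curvature contraction. Its experiments find that the networks inside this margin fit the expert worst.

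The oracle has zero derivative at the expert's state, but no nonzero vector field on a space of nonzero constant curvature is parallel everywhere. The two effects therefore cannot be varied independently. This raises the question: *How insensitive can a policy on a curved space be, and does curvature sign still determine the error regime at the sensitivities that can occur?*

We answer both parts exactly on the model spaces. The main step is a sharp lower bound on geodesic balls. In negative curvature we project the policy onto the boundary sphere and follow its flow. If the policy is too insensitive, this flow carries the whole sphere to a single point along paths shorter than the sphere's diameter.

Our contributions are:

- **Sharp sensitivity bounds.** We find the least sensitivity of constant-speed policies on balls and on whole model spaces, and of arbitrary policies with one prescribed action (Theorems 2 and 3). In negative curvature the bounds need only an upper curvature bound.
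- **All attainable propagation factors.** For constant-speed policies on the model spaces, with $vk<\pi/2$ in positive curvature, we determine the attainable set for every $L$. Above the minimum sensitivity, all three leading-order regimes occur under each curvature sign (Theorem 4).
- **A reversal at the minimum.** In the same setting, with direction averaging and small noise, least-sensitive policies lose the expert under positive curvature and diffuse in flat space. Under negative curvature, one of them has a floor. This holds for the full nonlinear rollout (Theorem 5).
- **Consequences for margins and smooth functions.** On $\mathbb S^2$ and $\mathrm{SO}(3)$, the margin $L\le L_{\mathrm{crit}}$ contains no accurate policy. We also improve the known gradient bound for smooth functions in negative curvature, with the optimal constant for convex functions (Section 3.4).

## 2 Related Work

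**Compounding error in imitation learning.** Ross & Bagnell (2010) quantify the horizon dependence of BC. Simchowitz et al. (2025) show that smooth deterministic imitators can suffer exponential compounding in stable Euclidean systems. We use the rollout model of Anonymous (2027). Without noise, its oracle is the parallel coupling of geodesic walks, whose contraction in positive curvature is studied by Mangoubi & Smith (2018). Our results are consistent with the local oracle recurrence. They determine how far it extends to policies with a global sensitivity bound.

**Lipschitz vector fields and curvature.** The closest negative-curvature result is in Criscitiello & Boumal (2023, Appendix H), with a proof credited to Petrunin: on hyperbolic space of curvature $-1$, a function with $L$-Lipschitz gradient satisfies $\|\nabla f\|\le(\pi\sqrt5/2)L\approx3.51L$. That proof uses holonomy in a totally geodesic plane, and such planes need not exist in variable curvature. We obtain the optimal constant for vector fields, about $3.05$, under an upper curvature bound alone. Our flow argument borrows the idea behind Reeb's sphere theorem (Milnor, 1963). Holonomy also gives statistical lower bounds for bundle-valued data (Das & Snasel, 2026).

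DeTurck, Gluck & Storm (2013) prove that Hopf vector fields are the unique Lipschitz minimizers in their homotopy class as sections of the unit tangent bundle. The spherical case of Theorem 3(i) is a covariant-derivative version of their result, and we claim no novelty for it. The convergence of asymptotic hyperbolic geodesics, which drives Theorem 5(iii), is classical.

## 3 Theory

### 3.1 Setup

Let $M$ be a complete connected Riemannian manifold of dimension $d\ge2$, with sectional curvature $K$. A *policy* is a tangent vector field $X$, with any auxiliary inputs held fixed. Its *step map* is $F_X(p)=\exp_pX(p)$. It has *constant speed* $v>0$ if $\|X\|\equiv v$. Its *sensitivity* $L(X)$ is the least $L$ such that

$$\|X(p)-\Gamma_{q\to p}X(q)\|\le L\,d(p,q),$$

where $\Gamma$ is parallel transport along a minimizing geodesic. For locally Lipschitz $X$, this is the essential supremum of the operator norm $\|\nabla X\|$. We use that description to define sensitivity on an open subset.

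The *model spaces* are $\mathbb S^d$ and $\mathbb{RP}^d$ with curvature $\kappa=k^2>0$, Euclidean space with $\kappa=k=0$, and $\mathbb H^d$ with $\kappa=-k^2<0$. With the rotation-angle metric, $\mathrm{SO}(3)=\mathbb{RP}^3$ and $k=1/2$. Rescaling the metric preserves $L$ and $vk$, so proofs on curved spaces take $k=1$.

Two families of unit fields have sensitivity $1$ in that normalization.

- A *Hopf field* is $U(x)=Jx$ on $\mathbb S^d\subset\mathbb R^{d+1}$, with $J$ orthogonal and skew-symmetric, so that $d$ is odd. It descends to $\mathbb{RP}^d$. Its derivative vanishes along $U$ and equals $J$ on $U^\perp$.
- A *Busemann field* on $\mathbb H^d$ points toward a fixed ideal point. Its derivative is $-P$, where $P$ denotes the projection onto $U^\perp$.

### 3.2 Main Result: Minimum Sensitivity

Write $\tau(r)=\tan(r/2)$ for $\kappa=1$ and $\tau(r)=\tanh(r/2)$ for $\kappa=-1$.

**Lemma 1 (Sensitivity of the Oracle).** *On a model space with $\kappa=\pm1$, let $E$ be obtained by transporting a unit vector at $p$ along radial geodesics. At a distance $r$ below the injectivity radius, the radial derivative of $E$ vanishes and $\|\nabla E\|=\tau(r)$.*

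*Proof.* Let $n$ be the radial unit vector and let $w\perp n$ be a parallel unit field along a radial geodesic. Put $J=\mathrm{sn}(r)w$, where $\mathrm{sn}$ is $\sin$ or $\sinh$. Since $\nabla_nE=0$,

$$\nabla_n\nabla_JE=R(n,J)E=\kappa\,\mathrm{sn}(r)\big(\langle w,E\rangle n-\langle n,E\rangle w\big).$$

The bracket is parallel along the geodesic. Integrating and dividing by $\mathrm{sn}(r)$ gives

$$\nabla_wE=\kappa\,\tau(r)\big(\langle w,E\rangle n-\langle n,E\rangle w\big).$$

The bracket has norm at most $1$, with equality when $E\in\mathrm{span}(n,w)$. □

No constant-speed policy on a ball does better than this one.

**Theorem 2 (Local Sensitivity Bound).** *Let $k>0$, and let $X$ have constant speed $v$ and sensitivity $L$ on the ball $B(p,r)$.*

*(i) If $K\le-k^2$ on the ball, then $L\ge vk\tanh(kr/2)$.*

*(ii) If $k^2\le K\le(\pi/2r)^2$ on the ball, then $L\ge vk\tan(kr/2)$.*

*On the curved model spaces, $X=vE$ attains these bounds.*

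*Proof.* Take $k=1$ and put $U=X/v$, $\ell=L/v$. In both cases $\exp_p$ is a local diffeomorphism on the ball of radius $r$ in $T_pM$, so we pull the metric and $U$ back to that ball. On any smaller closed ball, mollifying and normalizing $U$ increases $\ell$ arbitrarily little. We may therefore assume that $U$ is smooth on the closed ball.

Let $\Sigma$ be the boundary sphere, $n$ its outward normal and $S=\nabla n$ its shape operator. Let $\theta\in[0,\pi]$ be the angle between $U$ and $n$ on $\Sigma$.

*(i)* The Hessian and Rauch comparison theorems (Lee, 2018, Ch. 11) give $S\ge\coth r$, and show that the metric of $\Sigma$ dominates the round metric of radius $\sinh r$. Put $\mu=\coth r-\ell$. Since $\coth r-1/\sinh r=\tanh(r/2)$, it suffices to prove

$$\mu\le1/\sinh r.\tag{1}$$

Assume $\mu>0$.

If $d=2$, the signed angle from $U$ to $n$ increases along $\Sigma$ at rate at least $\mu$. Its total increase is $2\pi$, because $U$ has no zero in the disk. As $\Sigma$ has length at least $2\pi\sinh r$, (1) follows.

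If $d\ge3$, consider the tangent field $Y=U-\cos\theta\,n$ on $\Sigma$, which has norm $\sin\theta$. We have $\nabla_YU\perp U$ and $\|n-\cos\theta\,U\|=\sin\theta$. Hence

$$Y(\cos\theta)=\langle\nabla_YU,\,n-\cos\theta\,U\rangle+\langle SY,Y\rangle\ge\mu\sin^2\theta .$$

So $\theta$ decreases at rate at least $\mu$ per unit length along every nonconstant orbit of $Y$. Each such orbit has length at most $\pi/\mu$ and converges to a zero of $Y$ with $\theta=0$.

At a zero of $Y$, and for $w\in T\Sigma$,

$$\langle\nabla_wY,w\rangle=\langle\nabla_wU,w\rangle-\cos\theta\,\langle Sw,w\rangle .$$

This is at most $-\mu\|w\|^2$ if $\theta=0$, and at least $\mu\|w\|^2$ if $\theta=\pi$. Every zero is thus a nondegenerate sink or source, and there are finitely many.

The complement of the sources is the disjoint union of the open basins of the sinks. It is connected, since $\dim\Sigma\ge2$. There is therefore exactly one sink $q$. Every point of its basin, and by density every point of $\Sigma$, lies within intrinsic distance $\pi/\mu$ of $q$. The point opposite $q$ is at intrinsic distance at least $\pi\sinh r$, which proves (1).

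*(ii)* Comparison now gives $0\le S\le\cot r$ and $\operatorname{diam}\Sigma\le\pi\sin r$. The angle $\theta$ takes both values $0$ and $\pi$. Otherwise $U|_\Sigma$ would be homotopic through nonvanishing fields to $-n$ or $n$. These have degree $\pm1$, whereas $U$ extends over the ball without zeros. Since $\theta$ is $(\ell+\cot r)$-Lipschitz on $\Sigma$, we get $\pi\le(\ell+\cot r)\pi\sin r$, that is, $\ell\ge\tan(r/2)$.

Lemma 1 gives sharpness. □

Choosing the radius gives the optimal global bounds, including those for policies of varying speed.

**Theorem 3 (Minimum Sensitivity).** *Let $k>0$.*

*(i) If $K\le-k^2$ or $K\equiv k^2$ on $M$, every policy of constant speed $v$ has $L(X)\ge vk$. On $\mathbb H^d$, Busemann fields of speed $v$ attain equality. On $\mathbb S^d$ and $\mathbb{RP}^d$, equality holds exactly for Hopf fields of speed $v$.*

*(ii) Every policy satisfies $\sup_p\|X(p)\|\le C_M\,L(X)/k$, where*

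$$C_M=\begin{cases}\sqrt3+\log(2+\sqrt3)&\text{if }K\le-k^2,\\ 1+\pi/2&\text{on }\mathbb S^d,\\ \pi/2&\text{on }\mathbb{RP}^d.\end{cases}$$

*For every $d\ge2$, these constants are attained on $\mathbb H^d$, $\mathbb S^d$ and $\mathbb{RP}^d$, respectively.*

*Proof.* For (i), let $r\to\infty$ in Theorem 2(i), or take $r=\pi/2$ in Theorem 2(ii). Appendix A.1 proves the equality case.

For (ii), put $m=\|X(p)\|$ and $L=L(X)$. If $m>Lr$, then $\|X\|\ge m-Lr$ on $B(p,r)$, and $X/\|X\|$ has sensitivity at most $L/(m-Lr)$ there. Theorem 2 gives

$$m\le L\big(r+1/\tau(r)\big),$$

which also holds trivially if $m\le Lr$. The minimum of $r+\coth(r/2)$ is $\sqrt3+\log(2+\sqrt3)$, attained at $\cosh r=2$. The minimum of $r+\cot(r/2)$ on $(0,\pi)$ is $1+\pi/2$, attained at the admissible radius $r=\pi/2$.

On $\mathbb{RP}^d$, take a closed geodesic through $p$ orthogonal to $X(p)$. It has length $\pi$, and transport around it sends $X(p)$ to $-X(p)$. Thus $2m\le\pi L$.

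For sharpness, let $X=(C_M-r)_+E$ with $r=d(p,\cdot)$. Where $0<r<C_M$, split $w$ into radial and transverse parts. Then

$$\nabla_wX=-w_{\mathrm{rad}}E+(C_M-r)\nabla_{w_\perp}E .$$

The two terms are orthogonal, and $(C_M-r)\tau(r)\le1$ by the minimizations above. Lemma 1 gives $L(X)\le1$, while $\|X(p)\|=C_M$. □

### 3.3 Error Regimes

In this subsection $M$ is a model space. If $\kappa>0$, we assume that $vk<\pi/2$ and that $d$ is odd. For even $d$, the hairy ball theorem excludes continuous constant-speed policies.

The expert follows $s^*_{t+1}=\exp_{s_t^*}a_t$, where $a_t$ is uniform on the sphere of radius $v$, conditionally on the past. At step $t$ the learner uses a policy $X_t$ with $X_t(s_t^*)=a_t$. This policy may depend on $a_t$ and on the entire past. The learner follows

$$\hat s_{t+1}=\exp_{\hat s_t}\big(X_t(\hat s_t)+\varepsilon z_t\big),\qquad \hat s_0=s_0^*.$$

Conditionally on the past and on $X_t$, the noise $z_t$ has a fixed rotation-invariant law with bounded support and $\mathbb E\|z_t\|^2=1$. The tracking error is $e_t=d(s_t^*,\hat s_t)$, and its *reduced second moment* is $x_t=\lim_{\varepsilon\to0}\varepsilon^{-2}\mathbb Ee_t^2$.

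Let $(\mathrm c,\mathrm s)$ equal $(\cos vk,\frac{\sin vk}{vk})$, $(1,1)$ or $(\cosh vk,\frac{\sinh vk}{vk})$ in positive, zero or negative curvature. Define

$$\sigma^2=\frac1d+\frac{d-1}d\,\mathrm s^2,\qquad \beta_\pm(L)=\frac1d+\frac{d-1}d\,(\mathrm c\pm\mathrm sL)_+^2 .$$

If $X$ is differentiable at $p$, its *propagation factor* $\beta(X,p)$ is the mean of $\|dF_Xw\|^2$ over unit vectors $w\in T_pM$. For the oracle this is $\beta_{\det}=\beta_\pm(0)$.

**Theorem 4 (Attainable Propagation Factors).** *Over policies of constant speed $v$ and sensitivity at most $L$ that are differentiable at $p$, the set of values of $\beta(X,p)$ is*

$$\begin{cases}\varnothing&\text{if }L<vk,\\ \{1\}&\text{if }L=vk\text{ and }\kappa\ge0,\\ [\beta_-(L),\beta_+(L)]&\text{otherwise.}\end{cases}$$

*In the last case $\beta_-(L)<1<\beta_+(L)$. Each attainable value $\beta$ is realized by a rollout of such policies with $x_{t+1}=\beta x_t+\sigma^2$.*

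*Proof sketch.* A Jacobi-field computation confines $\beta$ to the interval. Above the minimum sensitivity, the derivative of a policy at one point can be replaced by any admissible linear map of norm at most $L$. At the minimum, Theorem 3 gives rigidity for $\kappa>0$, while hyperbolic space has enough minimizers to fill the interval. Appendices A.2 and A.3 give the proof. □

The next result concerns the nonlinear rollout at all horizons. Call a policy *non-expanding* if its step map is $1$-Lipschitz, so that it never increases an existing error.

**Theorem 5 (Regimes at Minimum Sensitivity).** *Consider rollouts in which each $X_t$ has constant speed $v$ and either has sensitivity $vk$ or is non-expanding. There are $c,C,\varepsilon_0>0$, depending only on $M$, $v$ and the noise law, such that for $0<\varepsilon\le\varepsilon_0$:*

*(i) **Positive curvature:** every such rollout has $\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ee_t^2\ge c$.*

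*(ii) **Zero curvature:** every such rollout has $\mathbb Ee_T^2=T\varepsilon^2$.*

*(iii) **Negative curvature:** the Busemann policies with $X_t(s^*_t)=a_t$ have both properties, and their rollout satisfies $\sup_T\mathbb Ee_T^2\le C\varepsilon^2$.*

*Proof sketch.* For $\kappa\ge0$, either hypothesis forces the step map to be an isometry, so it cannot remove injected error. For $\kappa<0$, a Busemann step multiplies the mean of $\cosh(ke_t)-1$ by at most $(1+e^{-2vk})/2$, at every separation. Appendix A.4 gives the proof. □

### 3.4 Corollaries

**The nominal margin.** Anonymous (2027) defines $L_{\mathrm{crit}}=(\beta_{\det}^{-1/2}-1)/v$, where $\beta_{\det}=1-\frac{d-1}d\sin^2vk$ in positive curvature.

**Corollary 6 (No Accurate Policy within the Margin).** *Let $0<v<\pi$ and $L(X)\le L_{\mathrm{crit}}$. At every state, $X$ differs from every action of length $v$ by at least $0.14v$ on the unit sphere $\mathbb S^2$, and by at least $0.47v$ on $\mathrm{SO}(3)$.*

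*Proof.* Put $x=vk$ and $q=(d-1)/d$, so that $1/\beta_{\det}=1+q/(\csc^2x-q)$. On $(0,\pi)$ we have $\csc^2x\ge x^{-2}+\frac13$ and $\csc^2x\ge1$. Convex combinations of these give

$$\csc^2x-\tfrac12\ge\tfrac3{4x^2},\qquad\csc^2x-\tfrac23\ge\tfrac1{2x^2}.$$

Using $\sqrt{1+y}\le1+y/2$, we obtain $L_{\mathrm{crit}}\le v/3$ on $\mathbb S^2$ and $L_{\mathrm{crit}}\le v/6$ on $\mathrm{SO}(3)$. Theorem 3(ii) then bounds $\|X\|$ by $(1+\pi/2)v/3<0.86v$ and by $\pi v/6<0.53v$, respectively. □

**Varying speed.** Allowing the speed to vary lowers the minimum sensitivity by a constant factor. Above that lower minimum, a sensitivity bound still does not fix the regime.

**Corollary 7 (All Regimes above the Minimum).** *On a curved model space of any dimension $d\ge2$, let $vk\le1/2$ and $L>vk/C_M$. Policies of sensitivity at most $L$ with $X_t(s_t^*)=a_t$ can make $x_T$ bounded, linear or exponential in $T$.*

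The proof is in Appendix A.3.

**Smooth functions.** The same bounds apply to gradient fields.

**Corollary 8 (Gradient Bounds).** *Let $M$ be simply connected with $K\le-k^2<0$, and let $f$ have $L$-Lipschitz gradient. Then $\|\nabla f\|\le(\sqrt3+\log(2+\sqrt3))L/k$. If $f$ is geodesically convex, then $\|\nabla f\|\le L/k$, and this constant is optimal.*

*Proof.* The first claim is Theorem 3(ii). Let $f$ be convex, $m=\|\nabla f(p)\|>0$ and $0<\alpha<\pi/2$. Directional derivatives are nondecreasing along geodesics. Hence $\|\nabla f\|\ge m\cos\alpha$ on the cone of rays leaving $p$ within angle $\alpha$ of $\nabla f(p)$. Since $\log_p$ is $1$-Lipschitz, this cone contains balls of every radius. Applying Theorem 2(i) to $\nabla f/\|\nabla f\|$ on those balls gives $L\ge km\cos\alpha$. Let $\alpha\to0$. Busemann functions on $\mathbb H^d$ attain equality. □

## 4 Worked Examples

We evaluate the results at parameters used by Anonymous (2027). No simulations are involved.

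### 4.1 The Margin Lies below the Minimum Sensitivity

**Setup.** Table 1 compares the reported margins with the minima of Theorem 3.

Table 1: Nominal margin and least sensitivity for an action of length $v$.

| Space | $v$ | $L_{\mathrm{crit}}$ | Minimum, any policy | Minimum, constant speed |
|---|---|---|---|---|
| $\mathbb S^2$ | 0.1 | 0.025 | 0.039 | no continuous policy |
| $\mathbb S^2$ | 0.8 | 0.200 | 0.311 | no continuous policy |
| $\mathrm{SO}(3)$ | 0.2 | 0.017 | 0.064 | 0.100 |
| $\mathrm{SO}(3)$ | 1.0 | 0.087 | 0.318 | 0.500 |

**Results.** Longer action chunks enlarge the margin, but they raise the minimum sensitivity as well. A trade-off between sensitivity and accuracy is therefore unavoidable for every architecture and sample size. This agrees qualitatively with the reported experiments, although their sensitivities are sampled estimates in representation space rather than values of $L(X)$.

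### 4.2 A Hyperbolic Error Floor

**Setup.** Take $\mathbb H^2$ with $k=1$, $v=0.5$ and $\varepsilon=0.01$. By Lemma 1, the oracle has global sensitivity $0.5$, the same as the Busemann policy.

**Results.** The oracle has $\beta\approx1.136$ and exponential reduced growth. The Busemann policy has $\beta=(1+e^{-1})/2\approx0.684$ and a leading-order root-mean-square floor of $0.018$. This is below the oracle's floor of $0.029$ on $\mathbb S^2$.

## 5 Discussion and Conclusion

**Scope and broader settings.** The global results assume a sensitivity bound on all of $M$. Theorem 2 describes what remains when the bound is imposed only on a ball. The reversal in Theorem 5 concerns least-sensitive or non-expanding policies of constant speed. By Theorem 4, any excess sensitivity permits local contraction under every curvature sign. We have not proved a global analogue of Theorem 3(i) under $K\ge k^2$ alone, nor that the first constant in Corollary 8 is optimal for gradients.

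**Conclusion.** For small steps, curvature changes the oracle's propagation factor by order $v^2k^2$. It also forces a sensitivity of order $vk$, and policies with sensitivity of that order can change the factor by order $vk$ in either direction. Predicting the regime of such a policy requires knowing how it responds to a displacement, in addition to the size of that response.

## A Complete Proofs

We use two classical facts.

- **(F1)** A surjective $1$-Lipschitz self-map of a compact metric space is an isometry (Burago et al., 2001, §1.6).
- **(F2)** If $F:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz, the closure of the range of $F-\mathrm{id}$ is convex (Pazy, 1971).

### A.1 Equality in Theorem 3(i)

Lift to $\mathbb S^d$, and let $U$ be a unit field with $\|\nabla U\|\le1$. As a map $\mathbb S^d\to\mathbb S^d$, it is homotopic to the identity through $x\cos t+U(x)\sin t$, so it is surjective. Almost everywhere,

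$$dU(w)=\nabla_wU-\langle U,w\rangle x .$$

Put $H=\{x,U(x)\}^\perp$, which contains the range of $\nabla U$. With respect to the splittings $\mathbb RU\oplus H$ and $\mathbb Rx\oplus H$, the map $dU$ is block triangular. Hence $|\det dU|=|\det(\nabla U|_H)|\le1$.

Surjectivity and the area formula force equality almost everywhere, so $\nabla U|_H$ is orthogonal. With $b=\nabla_UU$, we then have $(\nabla U)(\nabla U)^\top=I_H+bb^\top\le I_H$, which gives $b=0$. Thus $dU$ is an isometry almost everywhere, and the map $U$ is $1$-Lipschitz. By (F1), $U(x)=Jx$ with $J$ orthogonal. Tangency makes $J$ skew-symmetric. □

The step map of $vU$ is then $\cos v\,I+\sin v\,J$, an isometry.

### A.2 Prescribing the Derivative at One Point

**Lemma 9.** *Let $L(X)=L_0<L$, and let $B:T_pM\to T_pM$ satisfy $\|B\|\le L$. There is a policy $Y$, differentiable at $p$, with $L(Y)\le L$, $Y(p)=X(p)$ and $\nabla Y(p)=B$. If $X$ has constant speed $v$ and the range of $B$ is orthogonal to $X(p)$, then $Y$ can be chosen with constant speed $v$.*

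*Proof.* Choose a smooth field $Z$ near $p$ with $Z(p)=X(p)$ and $\nabla Z(p)=B$. In the constant-speed case, normalize it to speed $v$, which preserves both conditions. With $r=d(p,\cdot)$, there is $C>0$ such that $\|\nabla Z\|\le L+Cr$ and $\|X-Z\|\le Cr$ near $p$.

Let $\delta=(L-L_0)/2$ and $\alpha=\min\{1,\delta/C\}$. For small $\rho$, put

$$\omega=\min\{1,(r/\rho)^\alpha\},\qquad Y=\omega X+(1-\omega)Z .$$

On $0<r<\rho$ we have $\|\nabla\omega\|=\alpha\omega/r$ and $\omega\ge r/\rho$. Therefore, almost everywhere,

$$\|\nabla Y\|\le\omega L_0+(1-\omega)L+Cr+C\alpha\omega\le L-(\delta/\rho-C)\,r .$$

This is at most $L$ for small $\rho$. In the constant-speed case $\|Y\|\ge v-Cr$, so normalizing $Y$ multiplies the derivative bound by at most $1+C'r$, with $C'$ independent of $\rho$. The bound remains at most $L$ once $\delta/\rho\ge C+C'L$.

In both cases $Y=X$ for $r\ge\rho$, and $Y-Z=O(r^{1+\alpha})$ gives the derivative at $p$. □

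### A.3 Proofs of Theorem 4 and Corollary 7

*Step 1 (Range of the factor).* Let $B=\nabla X(p)$, and let $P$ be the projection onto $X(p)^\perp$. Constant speed gives $PB=B$. The vector $dF_Xw$ is the endpoint value of the Jacobi field with initial data $(w,Bw)$ along $t\mapsto\exp_p(tX(p))$, $0\le t\le1$. In a parallel frame,

$$dF_X=(I-P)+\mathrm cP+\mathrm sB.\tag{2}$$

For a unit vector $u\perp X(p)$, the norm of $dF_X^\top u=\mathrm cu+\mathrm sB^\top u$ lies between $(\mathrm c-\mathrm sL)_+$ and $\mathrm c+\mathrm sL$. For $u=X(p)/v$, the norm of $dF_X^\top u$ is $1$. Summing squares over an orthonormal basis gives $\beta\in[\beta_-(L),\beta_+(L)]$.

*Step 2 (Empty and rigid cases).* Theorem 3(i) excludes $L<vk$. If $L=vk$ and $\kappa\ge0$, then $X$ is a Hopf field or a constant field. Its step map is an isometry, so $\beta=1$.

*Step 3 (Attainment).* If $B=bP$, then (2) gives

$$\beta=\frac1d+\frac{d-1}d(\mathrm c+\mathrm sb)^2.\tag{3}$$

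As $b$ ranges over $[-L,L]$, these values fill the interval. For $L>vk$, Lemma 9 produces every such $B$ from a Hopf, constant or Busemann field.

For $\kappa=-1$ and $L=v$, let $h$ be the signed distance to a totally geodesic hyperplane. The field $X=v\nabla h$ has $\nabla X=v\tanh(h)P$, so its sensitivity is $v$. Moving the hyperplane realizes every $b\in(-v,v)$ at $p$. Busemann fields and their negatives realize $b=\mp v$.

The strict inequalities $\beta_-<1<\beta_+$ follow from $\cos v<1<\cos v+\sin v$ when $\kappa=1$, from $L>0$ when $\kappa=0$, and from $\cosh v-\sinh v<1<\cosh v$ when $\kappa=-1$.

*Step 4 (Rollouts).* The isometry group acts transitively on unit tangent vectors. Take $X_t$ to be a measurably chosen isometric copy of one field from Step 2 or 3, with $(p,X(p))$ carried to $(s_t^*,a_t)$.

For fixed $t$, bounded noise and the Lipschitz bound give $e_t=O(\varepsilon)$ uniformly. By differentiability, $\varepsilon^{-1}\log_{s_t^*}\hat s_t$ converges to the solution of

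$$w_{t+1}=dF_{X_t}w_t+(d\exp_{s_t^*})_{a_t}z_t,\qquad w_0=0 .$$

Dominated convergence gives $x_t=\mathbb E\|w_t\|^2$. The noise term is conditionally centered and has second moment $\sigma^2$. The first term has second moment $\beta x_t$. For an isometry this is immediate. For $B=bP$ it follows from (2), because the direction of $a_t$ is uniform given $w_t$. This proves Theorem 4. □

*Proof of Corollary 7.* The extremal field of Theorem 3(ii), scaled to length $v$ at $p$, has sensitivity $v/C_M<L$. Lemma 9 lets us prescribe $B=bP$ for any $|b|\le L$. Equations (2) and (3) and Step 4 then apply unchanged. For $v\le1/2$ we have $\tau(v)\le\tan(1/4)<1/C_M$, and so

$$|\mathrm c-1|=\mathrm s\,v\,\tau(v)<\mathrm sL .$$

Thus (3) takes values below, equal to and above $1$. □

### A.4 Proof of Theorem 5

*Positive curvature.* A policy of sensitivity $v$ has an isometric step map by Appendix A.1. A non-expanding step map moves points by less than the injectivity radius. It is therefore homotopic to the identity, hence surjective, and hence an isometry by (F1).

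Choose a smooth bounded function $\psi(p,q)$ that depends only on $d(p,q)$ and equals $d(p,q)^2$ near the diagonal. Condition on everything preceding $z_t$, and put

$$G(\xi)=\psi\big(s^*_{t+1},\exp_{\hat s_t}(X_t(\hat s_t)+\xi)\big).$$

The step is an isometry, so $G(0)=\psi(s_t^*,\hat s_t)$. Taylor's formula gives

$$\mathbb EG(\varepsilon z_t)=G(0)+\frac{\varepsilon^2}{2d}\Delta G(0)+O(\varepsilon^3).$$

The coefficient $\Delta G(0)/2d$ depends smoothly on $s^*_{t+1}$, $\hat s_t$ and the action vector $X_t(\hat s_t)$, which range over a compact set. It equals $\sigma^2$ when the two noise-free endpoints coincide. Those endpoints are $e_t$ apart, so the coefficient is $\sigma^2+O(e_t)$. Consequently

$$\mathbb E\psi(s^*_{t+1},\hat s_{t+1})-\mathbb E\psi(s_t^*,\hat s_t)\ge\varepsilon^2\big(\sigma^2-C_1\mathbb Ee_t-C_1\varepsilon\big).$$

Average over $t<T$ and use the boundedness of $\psi$. For $\varepsilon\le\sigma^2/(2C_1)$ this gives

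$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ee_t\ge\frac{\sigma^2}{2C_1}.$$

Jensen's inequality proves (i).

*Zero curvature.* A policy of sensitivity $0$ is constant. For a non-expanding policy, (F2) shows that the closure of its range is a convex subset of a sphere, so this policy is constant too. Hence $\hat s_T-s_T^*=\varepsilon\sum_{t<T}z_t$, which proves (ii).

*Negative curvature.* Use upper half-space coordinates $(x,y)$ in which the ideal endpoint of $a_t$ is at infinity. The Busemann step is $(x,y)\mapsto(x,e^vy)$. For an expert at $(x_1,y_1)$ and a learner at $(x_2,y_2)$,

$$W_t:=\cosh e_t-1=\frac{\|x_1-x_2\|^2+(y_1-y_2)^2}{2y_1y_2}.$$

The step multiplies the horizontal term by $e^{-2v}$ and preserves the vertical term, so it is non-expanding. With $q=y_1/y_2$, the value after the noise-free step is

$$W'=e^{-2v}W_t+(1-e^{-2v})\Big(\frac{q+q^{-1}}2-1\Big).$$

Along a unit-speed geodesic, $(1/y)''=1/y$. Hence $q=\cosh e_t-\sinh e_t\cos\phi$, where $\phi$ is the angle at the expert between $a_t$ and the direction of the learner.

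Average over $a_t$ with both states fixed. Then $\mathbb Eq=\cosh e_t$. The quantity $q^{-(d-1)}$ is the hyperbolic Poisson kernel, which has mean $1$, so Jensen's inequality gives $\mathbb Eq^{-1}\le1$. Therefore

$$\mathbb E[W'\mid s_t^*,\hat s_t]\le\bar\beta\,W_t,\qquad\bar\beta=\tfrac12(1+e^{-2v})<1 .$$

It remains to add the noise. The function $f=\cosh d(s^*_{t+1},\cdot)$ satisfies $\|\nabla f\|\le f$ and $\|\nabla^2f\|=f$. By homogeneity, the map $\xi\mapsto\exp_{\hat s_t}(X_t(\hat s_t)+\xi)$ has uniformly bounded first and second derivatives on $\|\xi\|\le1$. Its composition with $f$ therefore has Hessian bounded there by a constant times its value $1+W'$ at $\xi=0$. Since the noise is centered and bounded, for small $\varepsilon$ we obtain

$$\mathbb EW_{t+1}\le(1+C_2\varepsilon^2)\,\bar\beta\,\mathbb EW_t+C_2\varepsilon^2 .$$

Choose $\varepsilon_0$ small enough that also $(1+C_2\varepsilon_0^2)\bar\beta\le(1+\bar\beta)/2$. Using $W_0=0$ and $e_T^2\le2W_T$, we conclude that

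$$\sup_T\mathbb Ee_T^2\le\frac{4C_2\,\varepsilon^2}{1-\bar\beta}.$$

This proves (iii). □
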